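# The Secrecy Capacity of the Degraded Relay Broadcast Channel with Confidential Messages Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discrete memoryless relay broadcast channel with confidential messages under the degradedness condition $X\to(X_1,Y_1)\to Y\to Z$. Without the wiretapper, or without the relay's action, its capacity has a classical single-letter formula. We prove that with both present, no algorithm approximates the secrecy capacity to within any fixed number of bits, given the finite alphabets and the rational transition probabilities. This holds even if the link to the relay only erases components of the input and the legitimate receiver sees everything that the relay sees and sends. Hence the model has no finite-letter capacity formula with computable cardinality bounds. We also find the exact secrecy capacity, in single-letter form, when the relay observes a deterministic function of the transmitter's input.

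**Index Terms.** Computability, confidential messages, degraded relay channel, relay broadcast channel, secrecy capacity.

## I. Introduction

Wyner [1] found the secrecy capacity of a channel whose wiretapper observes a degraded version of the legitimate output. Csiszár and Körner [2] removed this assumption and added a common message. For the relay channel, Cover and El Gamal [3] showed that decode-and-forward (DF) achieves capacity when the receiver is physically degraded with respect to the relay.

Lai and El Gamal [4] brought the two models together. They gave an outer bound and several inner bounds, one of which uses noise forwarding (NF). Tang et al. [5] improved the NF strategy. Capacity results are known for some orthogonal relay-eavesdropper channels [6] and some Gaussian diamond-wiretap channels [7]. Dai, Yu and Ma [8] studied the relay broadcast channel with confidential messages (RBC-CM) and singled out its degraded version, in which the assumptions of [1] and [3] both hold. Their bounds do not meet, and they record the secrecy capacity with a degraded relay as an open problem [8, Remark 2].

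Several capacities have recently been shown to be uncomputable. Wydaeghe [9] treats Gaussian networks with many relays, and [9, Section 1] reports a theorem of Peng for the general discrete relay channel. By taking a constant wiretapper output, the latter result extends to general relay-eavesdropper channels. This argument does not apply to the degraded model, where a constant wiretapper output leads back to the formula of [3].

In this paper we show that the secrecy capacity of the degraded RBC-CM cannot be approximated to within any additive constant by an algorithm that takes the finite channel as input. The difficulty is therefore created by combining two solved problems. It also requires that the relay's observation not be determined by the transmitter's input: when it is so determined, we give a single-letter formula.

The proof builds a channel in which every nearly optimal relay must repeat the erasure patterns that it has observed, in a permuted order. The secrecy constraint forces these permutations to form an approximate group action. The capacity then measures the best performance of a finite action in a *subgroup test*, which is uncomputable by work of Bowen, Chapman, Lubotzky and Vidick [10], [11].

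Subgroup tests were applied to quantum capacity in [12]. Our rigidity lemma is a version of the Friedgut–Kalai–Naor theorem [13], [14], and related rigidity appears in secure non-interactive simulation [15], [16]. Using a legitimate terminal's signal as a one-time pad is an idea from [17].

Logarithms are binary, $h$ is the binary entropy function, $[N]=\{1,\dots,N\}$ and $X^j=(X_1,\dots,X_j)$. We write $\operatorname{avg}_j$ for the average over $j\in[N]$.

Section II states the model and the results. Section III constructs the channels, and Section IV concludes. The longer proofs are in the appendices.

## II. Problem Formulation and the Main Results

A *degraded RBC-CM* $\mathcal N$ is a memoryless channel with finite alphabets and transition law
$$p(y_1|x,x_1)\,p(y|y_1,x_1)\,p(z|y).\tag{2.1}$$
Here $X$ and $X_1$ are the inputs of the transmitter and the relay. The outputs $Y_1$, $Y$ and $Z$ belong to the relay, receiver 1 and receiver 2 (the wiretapper). This is the model of [8, Section III-A].

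**Definition 1 (Encoders).** The transmitter maps a uniform message $W$ stochastically to $X^N$. The relay has private randomness $\Theta$, independent of $(W,X^N)$, and $X_{1,j}$ is a function of $(Y_1^{j-1},\Theta)$.

**Definition 2 (Secrecy capacity).** A rate is achievable if, along a sequence of codes with that limiting rate and $N\to\infty$, receiver 1 decodes $W$ with vanishing error probability and $I(W;Z^N)/N\to0$. The supremum of achievable rates is $C_s(\mathcal N)$.

**Definition 3 (Strategy).** A strategy consists of a length $N$, a law of $X^N$ and a relay encoder. Its value is
$$\Phi=\frac1N\big[I(X^N;Y^N)-I(X^N;Z^N)\big].$$

**Lemma 1.** *$C_s(\mathcal N)$ is the supremum of $\Phi$ over all strategies. For $n$ parallel copies, $C_s(\mathcal N^{\otimes n})=nC_s(\mathcal N)$.*

*Proof.* Every code satisfies $W\to X^N\to Y^N\to Z^N$. By Fano's inequality,
$$H(W|Z^N)\le I(X^N;Y^N|Z^N)+o(N)=N\Phi+o(N).\tag{2.2}$$
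Conversely, restart the relay with fresh randomness every $N$ uses. This gives a memoryless degraded wiretap channel with input $X^N$, on which the rate $N\Phi$ is achievable [1].

A strategy for $\mathcal N^{\otimes n}$ can be run serially on $\mathcal N$. In the other direction, $n$ independent copies of a strategy for $\mathcal N$ can be run in parallel. This proves the second claim. ∎

Our main result is the following.

**Theorem 1 (Uncomputability).** *Fix any $\Delta>0$. No algorithm, given the alphabets and rational transition probabilities of a degraded RBC-CM, always returns a rational number within $\Delta$ of its secrecy capacity. This remains true for channels with both of the following properties:*

1. *$X$ is a tuple, and $Y_1$ is obtained by erasing a random set of its components, independently of the inputs;*
2. *$Y=(Y_1,X_1)$.*

*Proof.* See Section III-C. ∎

**Remark 1.**

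- Consider a formula that optimizes sums, differences and minima of entropies over a computable number of channel uses, with auxiliary alphabets of computably bounded size and a prescribed factorization of their law. It can be evaluated on a grid, since entropy has an explicit modulus of continuity. So no such formula equals $C_s$, or stays within a constant of it, on the class (2.1).
- In particular, the DF and NF secrecy rates of [8] fall short of capacity by unbounded amounts, since Carathéodory's theorem bounds their auxiliary alphabets. Every computable upper bound is also loose by unbounded amounts.
- Inequality (2.2) also holds in the presence of a common message. Thus $C_s$ is the largest equivocation rate in the capacity-equivocation region of [8, Section III-A], and that region cannot be approximated either.
- The alphabet sizes are unbounded in Theorem 1. The theorem does not exclude characterizations with unbounded auxiliary alphabets, such as those of [18], and it makes no claim about the Gaussian example of [8].

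If the relay's observation is noiseless, the problem has a complete solution.

**Theorem 2 (Noiseless relay observation).** *Suppose that in (2.1) $Y_1$ is a function of $X$ alone, with range $\mathcal Y_1$. Then*
$$C_s=\max\min\big\{H(Y_1|Q)-I(Q,Y_1;Z|Q_0),\;\; I(Y_1,X_1;Y|Q_0)-I(Y_1,X_1;Z|Q_0)\big\}.$$
*The maximum is over $p(q_0,q)p(y_1|q)p(x_1|q)$ with $|\mathcal Q_0|\le3$ and $|\mathcal Q|\le3(|\mathcal Y_1||\mathcal X_1|+1)$.*

*Proof.* The scheme combines the cribbing scheme of Willems and van der Meulen [19] with NF [4]. Closely related achievability results appear in [20]. The details and the converse are in Appendix D. ∎

## III. The Degraded Relay Broadcast Channel of a Subgroup Test

### A. Subgroup tests

A *test* is a triple $\mathcal T=(S,K,D)$. Here $S$ is a finite set, $K$ is a finite subset of the free group on $S$, and $D$ maps subsets of $K$ to rationals in $[0,1]$. For a left action $\sigma$ of the free group on a finite nonempty set $\Omega$, put
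$$\operatorname{val}(\sigma)=\frac1{|\Omega|}\sum_{i\in\Omega}D\big(\{w\in K:\sigma(w)i=i\}\big),\qquad \omega(\mathcal T)=\sup_{\Omega,\sigma}\operatorname{val}(\sigma).$$
The number $\omega(\mathcal T)$ is the *sofic value*. A rational subgroup test in the sense of [10] takes this form after averaging its challenges. We use the following result.

**Fact** ([10, Section 7], with [11, Theorem 2.31]). *No algorithm, given $\mathcal T$ and a rational $\epsilon>0$, always computes $\omega(\mathcal T)$ to within $\epsilon$.*

We enlarge $K$ so that it contains $S$ and the identity $e$, and is closed under deleting the first letter of a reduced word. The function $D$ ignores the added words. Put
$$k=|K|,\qquad \mathcal R=\{(s,v)\in S\times K: sv\in K\}.$$

### B. Construction of the channel

Fix a rational $\epsilon\in(0,1]$. Let $\eta$ be the reciprocal of an integer greater than 1, to be chosen later, and put $b=\eta^{-6}$.

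**Labels.** Choose $d\ge k+2|\mathcal R|$ with $k2^{-d}\le\epsilon/4$. Let $\mathcal L=\{\pm1\}^d\times\{0,1\}$ and $m=|\mathcal L|$. Define a law $\mu$ on $\mathcal L$ as follows. The $d$ signs are independent and fair. Given the $i$-th of the $2^d$ sign vectors, the last bit equals 1 with probability $i/2^{d+2}$.

The masses of $\mu$ are distinct positive multiples of $m^{-2}$, each at most $2^{-d}$. We give distinct sign coordinates the names $\chi_w$ for $w\in K$, and $\chi_r,\chi'_r$ for $r\in\mathcal R$.

**Probes.** A probe is a function of $T\in\mathcal L^K$ with values in $[-1,1]$. The family $\mathcal F_1$ contains, for $w\in K$ and $r=(s,v)\in\mathcal R$,
$$f_w=\chi_w(T(w)),\qquad f_r=\frac{\chi_r(T(v))+\chi'_r(T(sv))}2,\qquad f'_r=\frac{\chi_r(T(e))-\chi'_r(T(s))}2 .$$
The family $\mathcal F_2$ contains $f_{w,\ell}=\mathbf 1\{T(w)=\ell\}-\mu(\ell)$ for $w\in K$ and $\ell\in\mathcal L$. Let $\mathcal I$ be the disjoint union of $\mathcal F_1$, $\mathcal F_2$, a set $\mathcal I_0$ of size $4kb$, and one further index $*$.

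**Inputs.** An *array* is a table of $b$-bit strings, with rows indexed by $K$ and columns by $\mathcal L$. The transmitter sends $X=(U,V,A)$, where $U,V$ are arrays and $A\in\{\pm1\}^{\mathcal I}$.

The relay sends $X_1=(T,\hat V)$, where $T\in\mathcal L^K$ and $\hat V$ has one $b$-bit string for each row. We say that the relay's *guess is right* if $\hat V(w)=V(w,T(w))$ for all $w\in K$.

**Legitimate outputs.** The channel draws a label $L\sim\mu$, independent of the inputs, and erases all columns of $U$ except column $L$:
$$Y_1=(L,U(\cdot,L),V,A),\qquad Y=(Y_1,X_1).$$

**Wiretapper output.** For each $a\in\mathcal I$ the channel draws a flag $M(a)\in\{0,1\}$ and a sign $G(a)$. All of these are conditionally independent given $Y$, with the following laws, where $\operatorname{eq}(T)=\{w:T(w)=T(e)\}$.

| Index $a$ | $\Pr\{M(a)=1\}$ | Mean of $G(a)$ |
|---|---|---|
| $a\in\mathcal I_0$ | 0 if the guess is right, 1 otherwise | $1$ |
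| $f\in\mathcal F_1$ | $\eta^2$ | $f(T)$ |
| $f\in\mathcal F_2$ | $\eta^4$ | $f(T)$ |
| $*$ | $\eta^5\,(1-D(\operatorname{eq}(T)))$ | $1$ |

The pad $P(a)$ equals $G(a)$ if $M(a)=1$, and is a fresh fair sign otherwise. The wiretapper receives
$$Z=(M,A\cdot P),$$
where the product is componentwise. This channel is rational, satisfies (2.1), and has both properties in Theorem 1. Put $C_0=kmb+|\mathcal I|$.

### C. The secrecy capacity of the channel

**Theorem 3.** *From $\mathcal T$ and $\epsilon$ one can compute $\eta$ such that the channel above satisfies*
$$\big|C_s-C_0+\eta^5(1-\omega(\mathcal T))\big|\le\eta^5\epsilon .$$

*Proof.* In what follows, $c$ denotes a constant that is computable from $\mathcal T$ and $d$. It does not depend on $\eta$, $N$ or the strategy, and it may increase from line to line. Appendix A shows that
$$C_s\ge C_0-\eta^5(1-\omega)-\eta^5(\epsilon/4+c\eta),\tag{3.1}$$
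and Appendix B shows that
$$C_s\le C_0-\eta^5(1-\omega)+\eta^5(\epsilon/4+c\eta^{1/4}).\tag{3.2}$$
Choose $\eta$ with $c\eta^{1/4}\le\epsilon/2$. ∎

Each part of the channel has one role in (3.2). The indices in $\mathcal I_0$ force the guesses to be right. The probes in $\mathcal F_2$ force the guessed positions to have law close to $\mu$, even given the transmitter's whole codeword. Since $V$ must also carry fresh information, each guessed position must then be a copy of one channel label. The probes in $\mathcal F_1$ make the copying maps into an approximate group action, and the index $*$ scores that action.

*Proof of Theorem 1.* Suppose that such an algorithm exists. We may assume that $\Delta$ is an integer. Given $\mathcal T$ and $\epsilon$, construct the channel $\mathcal N$ of Theorem 3 and take $n\ge\Delta/(\eta^5\epsilon)$. The channel $\mathcal N^{\otimes n}$ still has properties 1 and 2.

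By Lemma 1, running the algorithm on $\mathcal N^{\otimes n}$ gives $C_s(\mathcal N)$ to within $\eta^5\epsilon$. Theorem 3 then gives $\omega(\mathcal T)$ to within $2\epsilon$, contradicting the Fact. ∎

## IV. Conclusion

No algorithm approximates the secrecy capacity of all finite degraded RBC-CMs to within a constant. The gap between the discrete memoryless bounds of [8] therefore cannot be closed by computable bounds. When the relay observes a function of the transmitter's input, a combination of DF and NF achieves capacity. In the hard channels, a nearly optimal relay neither decodes nor generates noise. It only rearranges its observations.

## Appendix A: Proof of the Direct Part of Theorem 3

Fix an action $\sigma$ on $\Omega$. We use $B$ blocks of length $|\Omega|$ and index time by $(t,i)$, with $t\in[B]$ and $i\in\Omega$. Put $N'=(B-1)|\Omega|$.

**Encoding.** All the variables $U_{t,i}$ and $A_{t,i}$ are independent and uniform. In block 1, $V$ and $X_1$ are constant. For $t\ge2$, set
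$$V_{t,i}(w,\cdot)=U_{t-1,\sigma(w)i}(w,\cdot),\qquad T_{t,i}(w)=L_{t-1,\sigma(w)i}.$$
The relay saw the entry $V_{t,i}(w,T_{t,i}(w))$ in the previous block and sends it as $\hat V_{t,i}(w)$. Its guess is therefore right.

Each $\sigma(w)$ is a bijection, so the arrays $V_{t,i}$ with $t\ge2$ are independent and uniform. Hence $I(X^N;Y^N)\ge N'C_0$.

**Equivocation analysis.** Let $\mathbf M,\mathbf P$ be the flags and pads of blocks $2,\dots,B$. They are independent of $X^N$, so
$$I(X^N;Z^N)\le|\Omega|\log|\mathcal Z|+N'|\mathcal I|-H(\mathbf P|\mathbf M).\tag{A1}$$

First, the signs $G_{t,i}(f)$ with $t\ge2$ and $f\in\mathcal F_1$ are independent and fair. Those of the probes $f_w$ are distinct fair coordinates of the labels. For $r=(s,v)$, pair $G_{t,\sigma(v)^{-1}i}(f_r)$ with $G_{t,i}(f'_r)$. Given the labels, these two signs have means $(\alpha+\alpha')/2$ and $(\alpha-\alpha')/2$, where
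$$\alpha=\chi_r(L_{t-1,i}),\qquad \alpha'=\chi'_r(L_{t-1,\sigma(s)i}).$$
Both signs and their product have mean zero, so the pair is uniform. Different pairs use disjoint label coordinates, and none of these is used by a probe $f_w$. This proves the claim.

Next, generate each flag $M(*)$ as the product of a $\mathrm{Bern}(\eta^5)$ coin and a $\mathrm{Bern}(1-D(\operatorname{eq}(T)))$ coin. A *mark* is a flagged probe of $\mathcal F_2$, or a $\mathrm{Bern}(\eta^5)$ coin equal to 1.

Call two times *neighbours* if their vectors $T$ copy a label from a common time. A time has at most $k^2$ neighbours, including itself. *Discard* a flagged probe if there is a mark, other than that probe itself, at a neighbouring time. The expected number of discarded probes is at most
$$N'(|\mathcal F_1|+|\mathcal F_2|)\,\eta^2\cdot k^2(|\mathcal F_2|+1)\,\eta^4\le cN'\eta^6 .$$

Condition on the probe flags and the $\mathrm{Bern}(\eta^5)$ coins, which are independent of the labels. The retained $\mathcal F_1$ signs share no label with any mark. Each retained $\mathcal F_2$ sign has mean zero and shares no label with any other mark. The retained signs are therefore independent, fair and independent of the flags $M(*)$. Unflagged pads are fresh fair signs.

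Consequently, $N'|\mathcal I|-H(\mathbf P|\mathbf M)$ is at most the expected number of discarded probes plus the expected number of flags $M(*)=1$.

Two independent labels agree with probability at most $2^{-d}$. Thus $\operatorname{eq}(T_{t,i})=\{w:\sigma(w)i=i\}$ except with probability $k2^{-d}\le\epsilon/4$, and
$$N'|\mathcal I|-H(\mathbf P|\mathbf M)\le N'\big[\eta^5(1-\operatorname{val}(\sigma)+\epsilon/4)+c\eta^6\big].$$
Substitute this in (A1), let $B\to\infty$, and take the supremum over $\sigma$. Lemma 1 gives (3.1). ∎

## Appendix B: Proof of the Converse Part of Theorem 3

Fix any strategy. We may assume that $\Phi\ge C_0-\eta^5$, since otherwise $\Phi$ already obeys the bound in (3.2). The variables $X^N$, $L^N$ and $\Theta$ are independent. The letter $x$ denotes a value of $X^N$.

### Step 1: Decomposing the value

Let $\delta_j$ be the probability of a wrong guess at time $j$. Define
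$$\delta=\operatorname{avg}_j\delta_j,\qquad \bar D=\operatorname{avg}_j\mathbb E\,D(\operatorname{eq}(T_j)),\qquad \Delta_V=k(m-1)b-\operatorname{avg}_jH(V_j|Y_1^{j-1}).$$
For $i=1,2$, define the entropy deficit of the pads indexed by $\mathcal F_i$:
$$\Delta_i(x)=|\mathcal F_i|-\frac1NH\big(P^N(\mathcal F_i)\,\big|\,M^N(\mathcal F_i),X^N=x\big)\ge0 .$$

For receiver 1, the chain rule gives
$$I(X^N;Y^N)=H(Y_1^N)-H(L^N)\le Nkb+\sum_j\big[H(V_j|Y_1^{j-1})+H(A_j|Y_1^{j-1},V_j)\big].$$
For the wiretapper,
$$\begin{aligned}
I(X^N;Z^N)&\ge\sum_jI(X^N;A_j\cdot P_j\,|\,Z^{j-1},M_j)\\
&\ge\sum_j\big[H(A_j|Y_1^{j-1},V_j)-H(P_j|X^N,M^j,P^{j-1})\big].
\end{aligned}$$
To obtain the last line, condition $H(A_j\cdot P_j|Z^{j-1},M_j)$ further on $(P_j,Y_1^{j-1},V_j)$. Then use that $(Z^{j-1},M_j,P_j)$ is generated from $(Y_1^{j-1},V_j)$ and independent randomness.

Now split $P_j$ into its four parts. The average entropies of the parts $\mathcal I_0$ and $*$ are at most $4kb(1-\delta)$ and $1-\eta^5(1-\bar D)$. For the part $\mathcal F_i$, keep only $X^N$ and that part's flags and past pads in the conditioning. Later probe flags are independent of all these variables, so the chain rule bounds its average entropy by $|\mathcal F_i|-\mathbb E\Delta_i$. Hence
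$$\Phi\le C_0-\Delta_V-4kb\delta-\mathbb E\Delta_1-\mathbb E\Delta_2-\eta^5(1-\bar D).\tag{B1}$$

We have $H(V_j|Y_1^{j-1})=H(V_j|Y_1^{j-1},X_{1,j})$. Fano's inequality therefore gives $\Delta_V\ge-h(\delta)-kb\delta$. Since
$$h(\delta)\le b\delta+\log(1+2^{-b})\le b\delta+1/b,$$
it follows that $\Delta_V\ge-2kb\delta-\eta^6$. Combining this with (B1) and $\Phi\ge C_0-\eta^5$, we get
$$\Phi\le C_0-\eta^5(1-\bar D)+\eta^6,\tag{B2}$$
$$\Delta_V\le\eta^5,\qquad\delta\le\eta^5,\qquad\mathbb E\Delta_1+\mathbb E\Delta_2\le2\eta^5.\tag{B3}$$

### Step 2: Consequences of the small deficits

If the product of $n$ signs has mean $u$, their joint entropy is at most $n-u^2/2$, by Pinsker's inequality. The probe flags are independent of $X^N$ and of the signs $G$. So subadditivity of entropy gives the following. For any family of disjoint pairs $\{(j,f),(j',f')\}$ in $[N]\times\mathcal F_1$,
$$\sum_{\text{pairs}}\mathbb E[G_j(f)G_{j'}(f')|x]^2\le2N\Delta_1(x)/\eta^4 .\tag{B4}$$
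Using single signs instead of pairs, we likewise have
$$\sum_j\sum_{f\in\mathcal F_2}\mathbb E[G_j(f)|x]^2\le2N\Delta_2(x)/\eta^4 .$$

Let $\nu^x_{j,w}$ be the law of $T_j(w)$ given $x$, and put $\theta_j(x)=\sum_w\|\nu^x_{j,w}-\mu\|_1$. The last display, (B3) and the Cauchy–Schwarz inequality yield
$$\operatorname{avg}_j\mathbb E\theta_j\le c\eta^{1/2}.\tag{B5}$$

### Step 3: The transmitter's past does not predict entries of $V_j$

Put $\Lambda_j=(V^{j-1},A^{j-1})$. Let $\mathcal S$ be the family of sets $\Gamma\subseteq K\times\mathcal L$ with at most two positions in each row. Define
$$\xi_j=\max_{\Gamma\in\mathcal S}\big[b|\Gamma|+\log p(V_j(\Gamma)|\Lambda_j)\big].$$
Then $0\le\xi_j\le2kb$. Both $\xi_j$ and a maximizer $\Gamma_j^*$ are functions of $X^N$. We claim that
$$\operatorname{avg}_j\mathbb E\xi_j\le cb\,\eta^{1/2}.\tag{B6}$$

Say that $T_j$ *avoids* $\Gamma$ if $(w,T_j(w))\notin\Gamma$ for every $w$. Given $(\Lambda_j,X_{1,j})$, associate a law on arrays with each avoided $\Gamma\in\mathcal S$. This law places the guessed strings at the guessed positions, draws the entries on $\Gamma$ from their law given $\Lambda_j$, and draws all other entries uniformly.

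Let $q$ be the sum of these laws and the uniform law, divided by $|\mathcal S|+1$. Its total mass is at most 1. Up to the additive constant $\log(|\mathcal S|+1)$, the quantity $-\log q(V_j)$ is at most

- $kmb$ in all cases;
- $k(m-1)b$ if the guess is right, by taking $\Gamma=\emptyset$;
- $k(m-1)b-\xi_j$ if the guess is right and $T_j$ avoids $\Gamma^*_j$.

Moreover,
$$\Pr\{T_j\text{ avoids }\Gamma_j^*\,|\,x\}\ge1-2k2^{-d}-\theta_j(x)\ge\tfrac12-\theta_j(x).$$
By Gibbs' inequality,
$$H(V_j|Y_1^{j-1})\le\mathbb E[-\log q(V_j)]\le k(m-1)b+c+3kb\delta_j+2kb\,\mathbb E\theta_j-\tfrac12\mathbb E\xi_j .$$
Average over $j$ and apply (B3) and (B5). This proves (B6).

### Step 4: The guessed positions are stable under resampling

Run the relay a second time on the same $X^N$. Use an independent copy $\Theta'$ of $\Theta$ and new labels $L'_j$. Independently for each $j$, the label $L'_j$ is a copy of $L_j$ with probability $1/2$, and otherwise a fresh sample from $\mu$. Let $T'_j$ be the guessed positions in this run, and put $\kappa=1-\sum_\ell\mu(\ell)^2$.

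Let $O$ consist of the labels and private randomness of both runs, together with all columns $U_j(\cdot,L_j)$ and $U_j(\cdot,L'_j)$. Since $\Pr\{L_j\ne L'_j\}=\kappa/2$,
$$\sum_jI(V_j;O|\Lambda_j)\le I(X^N;O)\le Nkb(1+\kappa/2).\tag{B7}$$

The pair $(\Lambda_j,O)$ determines both guesses at time $j$. Let $\Gamma_j\in\mathcal S$ be the set of positions guessed in either run, so that
$$\mathbb E|\Gamma_j|=k+\sum_w\Pr\{T_j(w)\ne T'_j(w)\}.$$

Let $p_j$ be the law of $V_j$ given $\Lambda_j$. Let $\tilde p_j$ be $p_j$ conditioned on the set of arrays that agree with both guesses, and put $\tilde p_j=p_j$ if this set is null. When both guesses are right, the definition of $\xi_j$ gives
$$\log\frac{\tilde p_j(V_j)}{p_j(V_j)}\ge b|\Gamma_j|-\xi_j .$$
Each run guesses wrongly with probability $\delta_j$. By Gibbs' inequality again,
$$I(V_j;O|\Lambda_j)\ge\mathbb E\log\frac{p_j(V_j)+\tilde p_j(V_j)}{2p_j(V_j)}\ge b\,\mathbb E|\Gamma_j|-4kb\delta_j-\mathbb E\xi_j-1 .$$
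Substitute this in (B7) and divide by $Nb$. With (B3) and (B6), we obtain
$$\operatorname{avg}_j\sum_w\Pr\{T_j(w)\ne T'_j(w)\}\le k\kappa/2+c\eta^{1/2}.\tag{B8}$$

### Step 5: Each guessed position copies one label

The following lemma is proved in Appendix C.

**Lemma 2.** *Let $J\in\mathcal L$ be a function of $(L^N,\Theta)$, with law $\nu$. Let $J'$ be the same function of the variables of the second run. Then*
$$\rho:=\Pr\{J\ne J'\}-\kappa/2+\|\nu-\mu\|_1\ge0,$$
*and some $i\in[N]$ satisfies $\Pr\{J\ne L_i\}\le m^2\big(108\sqrt\rho+\|\nu-\mu\|_1\big)$.*

Apply the lemma to $T_j(w)$ given $x$, and call the resulting index $\pi_w(j)$. The maps $\pi_w:[N]\to[N]$ depend only on $x$. Put
$$T_j^\circ=(L_{\pi_w(j)})_{w\in K},\qquad\zeta_j(x)=\Pr\{T_j\ne T_j^\circ\,|\,x\},\qquad\zeta(x)=\operatorname{avg}_j\zeta_j(x).$$
By (B5) and (B8), the mean of $\rho$ over $x$, $j$ and $w$ is at most $c\eta^{1/2}$. Jensen's inequality gives
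$$\mathbb E\zeta\le c\eta^{1/4}.\tag{B9}$$

### Step 6: Extracting an action

Fix $x$. Call two distinct elements $(j,f),(j',f')$ of $[N]\times\mathcal F_1$ a *conflict* if
$$\big|\mathbb E[f(T_j^\circ)f'(T_{j'}^\circ)]\big|\ge1/4 .$$
This expectation differs from $\mathbb E[G_j(f)G_{j'}(f')|x]$ by at most $2(\zeta_j+\zeta_{j'})$. Every conflict therefore satisfies
$$1\le64\,\mathbb E[G_j(f)G_{j'}(f')|x]^2+16(\zeta_j+\zeta_{j'}).$$

Take a maximal family of disjoint conflicts and delete every time that occurs in it. Let $\mathcal G$ be the set of remaining times, and write $|\mathcal G|=(1-\beta)N$. Summing the last inequality over the family and using (B4), we find
$$\beta\le256\,\Delta_1(x)/\eta^4+32|\mathcal F_1|\,\zeta(x).$$
Hence $\mathbb E\beta\le c\eta^{1/4}$.

By maximality, no conflict has both its times in $\mathcal G$. For $w\in K$ and $r=(s,v)\in\mathcal R$, independence of the label signs gives
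$$\mathbb E[f_w(T^\circ_j)f_w(T^\circ_{j'})]=\mathbf 1\{\pi_w(j)=\pi_w(j')\},$$
$$\mathbb E[f_r(T^\circ_j)f'_r(T^\circ_{j'})]=\tfrac14\big(\mathbf 1\{\pi_v(j)=\pi_e(j')\}-\mathbf 1\{\pi_{sv}(j)=\pi_s(j')\}\big).$$
So every $\pi_w$ is injective on $\mathcal G$, and for $j,j'\in\mathcal G$,
$$\pi_v(j)=\pi_e(j')\iff\pi_{sv}(j)=\pi_s(j').\tag{B10}$$

For each $s\in S$, extend the partial injection $\pi_e(j')\mapsto\pi_s(j')$, $j'\in\mathcal G$, to a permutation $\sigma(s)$ of $[N]$. This defines an action $\sigma$ of the free group.

Call $j\in\mathcal G$ *regular* if $\pi_w(j)\in\pi_e(\mathcal G)$ for all $w\in K$. By injectivity, all but $(k+1)\beta N$ times are regular. For regular $j$, (B10) gives $\pi_{sv}(j)=\sigma(s)\pi_v(j)$ whenever $(s,v)\in\mathcal R$. Induction on the length of a reduced word now shows that
$$\pi_w(j)=\sigma(w)\pi_e(j)\qquad(w\in K).$$
In the induction, use the pair $(s,v)$ if $w=sv$, and the pair $(s,w)$ if $w=s^{-1}v$.

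Thus, for regular $j$, the set $\operatorname{eq}(T_j)$ equals $\{w\in K:\sigma(w)\pi_e(j)=\pi_e(j)\}$ except with probability $\zeta_j+k2^{-d}$. Since $\pi_e$ is injective on the regular times and $0\le D\le1$,
$$\operatorname{avg}_j\mathbb E[D(\operatorname{eq}(T_j))|x]\le\operatorname{val}(\sigma)+(k+1)\beta+\zeta(x)+\epsilon/4 .$$
Use $\operatorname{val}(\sigma)\le\omega$ and average over $x$. This gives $\bar D\le\omega+\epsilon/4+c\eta^{1/4}$. Together with (B2) and Lemma 1, it proves (3.2). ∎

## Appendix C: Proof of Lemma 2

Let $F\in\mathbb R^{\mathcal L}$ be the unit vector indexed by $J$. Norms without a subscript are Euclidean. Put
$$F_i=\mathbb E[F|L_i]-\nu,\qquad\lambda(I)=\sum_{i\in I}\mathbb E\|F_i\|^2,\qquad\tau=\mathbb E\Big\|F-\nu-\sum_iF_i\Big\|^2 .$$
By orthogonality, $1=\|\nu\|^2+\lambda([N])+\tau$.

**The function is nearly additive.** Consider the orthogonal (Efron–Stein) decomposition of $\mathbb E[F|L^N]$. Resampling multiplies its component of degree $n$ by $2^{-n}$ [21, Chapter 8]. Hence
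$$\Pr\{J=J'\}\le\|\nu\|^2+\lambda([N])/2+\tau/4 .$$
It follows that
$$\Pr\{J\ne J'\}\ge\frac{1-\|\nu\|^2}2+\frac\tau4\ge\frac\kappa2-\|\nu-\mu\|_1+\frac\tau4 .$$
Therefore $0\le\tau\le4\rho$.

**One coordinate dominates.** Fix $I\subseteq[N]$ and an independent copy $\tilde L^N$ of $L^N$. Let $F^{10}$, $F^{01}$ and $F^{11}$ be the values of $F$ after replacing $L$ by $\tilde L$ on $I$, on $I^c$ and everywhere, keeping $\Theta$ fixed. Define the events $E_1=\{F\ne F^{10}\}$ and $E_2=\{F\ne F^{01}\}$.

The additive parts cancel in $F-F^{10}-F^{01}+F^{11}$, so its mean squared norm is at most $16\tau$. On $E_1\cap E_2$ it is a nonzero integer vector with coordinate sum zero, so its squared norm is at least 2. Thus $\Pr(E_1\cap E_2)\le8\tau$. Also,
$$\Pr(E_1)=\tfrac12\mathbb E\|F-F^{10}\|^2\ge\lambda(I),\qquad\Pr(E_2)\ge\lambda(I^c).$$

Let $E'_1$ be the event that $\sum_{i\in I}(F_i(L_i)-F_i(\tilde L_i))$ has norm greater than $1/\sqrt2$. This sum differs from $F-F^{10}$ by at most $4\tau$ in mean square, and $\|F-F^{10}\|\in\{0,\sqrt2\}$. Hence $\Pr(E_1\triangle E'_1)\le8\tau$.

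Define $E'_2$ in the same way from $I^c$. The events $E'_1$ and $E'_2$ are independent, so
$$(\lambda(I)-8\tau)^+\,(\lambda(I^c)-8\tau)^+\le24\tau .$$
Consequently $\min\{\lambda(I),\lambda(I^c)\}\le13\sqrt\tau$ for every $I$.

Let $i$ be the first index with $\lambda([i])>13\sqrt\tau$, or $i=N$ if there is none. The indices before $i$ and those after $i$ each have total weight at most $13\sqrt\tau$. Hence
$$\mathbb E\|F-\mathbb E[F|L_i]\|^2\le27\sqrt\tau .$$

**The label is copied unchanged.** Let $\varphi(\ell)$ be a most likely value of $J$ given $L_i=\ell$. Every probability vector $p$ satisfies $1-\max_\ell p(\ell)\le1-\|p\|^2$. So $\Pr\{J\ne\varphi(L_i)\}\le27\sqrt\tau$, which proves the lemma if $\varphi$ is the identity.

Otherwise $\varphi$ does not preserve $\mu$, because the masses of $\mu$ are positive and distinct. The law of $\varphi(L_i)$ is then at $\ell_1$-distance at least $m^{-2}$ from $\mu$, and at most $54\sqrt\tau$ from $\nu$. Thus $m^2(54\sqrt\tau+\|\nu-\mu\|_1)\ge1$, and the stated bound holds trivially. ∎

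## Appendix D: Proof of Theorem 2

The outputs depend on $X$ only through $Y_1$, so we may take $X=Y_1$.

**Converse.** For any strategy, put $Q_{0,j}=Z^{j-1}$ and $Q_j=(X^{j-1},Z^{j-1})$. Given $X^{j-1}$, the symbol $X_j$ is independent of $(X_{1,j},Z^{j-1})$. Hence $X_j$ and $X_{1,j}$ are independent given $Q_j$, and
$$N\Phi\le H(X^N)-I(X^N;Z^N)\le\sum_j\big[H(X_j|Q_j)-I(Q_j,X_j;Z_j|Q_{0,j})\big].$$
By degradedness and memorylessness,
$$N\Phi\le I(X^N,X_1^N;Y^N|Z^N)\le\sum_jI(X_j,X_{1,j};Y_j|Z_j,Q_{0,j}).$$
The last summand equals $I(X_j,X_{1,j};Y_j|Q_{0,j})-I(X_j,X_{1,j};Z_j|Q_{0,j})$. Adding a uniform time index to $Q_0$ and $Q$ gives the two terms of the theorem.

For each value of $Q_0$, both terms are determined by the law of $(X,X_1)$ and the average of $H(X|Q=q)+H(Z|X,Q=q)$. By Carathéodory's theorem, $|\mathcal Y_1||\mathcal X_1|+1$ values of $Q$ preserve these quantities. Three values of $Q_0$ then preserve the two averages.

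**Code construction.** Fix a law for which the minimum in the theorem is positive, and include $Q_0$ in $Q$. For small $\gamma>0$, put
$$a=I(X_1;Z|X,Q),\qquad R_r=(a-\gamma)^+,\qquad R_s=\min\{H(X|Q),\,I(X,X_1;Y|Q_0)-a\}-\gamma .$$
In each of $B$ blocks of length $n$, independently generate a time-sharing word $q_0^n$ and, conditionally on it, words $q^n(u')$. Conditionally on each $q^n(u')$, generate independent words $x^n(u|u')$ and $x_1^n(v|u')$. The indices $u,u'$ have rate $R_s$, and $v$ has rate $R_r$.

**Encoding.** In block $t$, the transmitter sends $x^n(u_t|u_{t-1})$. Here $u_0=u_B=1$, and the other indices are independent and uniform. The relay picks a fresh uniform $v_t$ and sends $x_1^n(v_t|\hat u_{t-1})$, where $\hat u_{t-1}$ is its estimate of $u_{t-1}$.

**Decoding.** By the packing lemma [22], each of the following has vanishing error probability as $n\to\infty$, averaged over codebooks.

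- The relay decodes $u_t$, since $R_s<H(X|Q)$.
- Receiver 1 decodes the $u_t$ backwards, since $R_s+R_r<I(X,X_1;Y|Q_0)$.
- Given all the $u_t$, the $v_t$ can be decoded from $Z^N$, since $R_r<a$ or $R_r=0$.

**Equivocation analysis.** Let $\mathbf u,\mathbf v$ be the index sequences, and condition all multi-letter informations on the codebook. Fano's inequality gives $I(X^N;Y^N)\ge(B-1)nR_s-o(N)$ and
$$I(X^N;Z^N)\le I(\mathbf u,\mathbf v;Z^N)-I(\mathbf v;Z^N|\mathbf u)\le N\big[I(X,X_1;Z|Q_0)-R_r\big]+o(N).$$
Here we used that, as the relay's error probability vanishes, the law of $(Q_{0,j},X_j,X_{1,j})$ tends to the chosen law uniformly in $j$. Some codebook therefore gives a strategy with
$$\Phi\ge(1-1/B)R_s+R_r-I(X,X_1;Z|Q_0)-o(1).$$
Finally, $I(X,X_1;Z|Q_0)-a=I(Q,X;Z|Q_0)$. Let $n\to\infty$, $B\to\infty$ and $\gamma\to0$, and apply Lemma 1. ∎
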